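# Optimal Scaling of the Metropolis Algorithm When the Target Has Many Independent Non-identifiable Components

Claude

*Autonomous unpublished manuscript*

## Abstract

The Metropolis algorithm is commonly tuned to accept 23.4% of its candidates. This rule was derived for a product of many copies of one fixed smooth density. We study a product of $D$ copies of a density proportional to $e^{-nf(w)}\varphi(w)$ on $\mathbb R^d$, as $n\to\infty$ with $D=n^{\gamma+o(1)}$. The function $f\ge0$ is real analytic and may have arbitrary singularities. The prior $\varphi$ is the square of an analytic function on a compact support, vanishes on the boundary, and does not alter the real log canonical threshold $\lambda$. Efficiency is measured by the expected squared jump distance. For all but finitely many $\gamma>0$, we derive the limiting acceptance curve and the exact order of the optimal step size. Both are governed by a rational index $\alpha\in(0,2]$, which is computed from a resolution of singularities. The optimal acceptance rate tends to $0.234$ if $\alpha=2$. If $\alpha<2$, it is asymptotically strictly smaller, and at most $e^{-2/\alpha}$. The index equals $2$ when $\gamma>1-2\lambda/d$, and every rational index in $(0,2)$ occurs for some $f$.

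## 1 Introduction

Markov chain Monte Carlo methods are the usual tool for Bayesian inference in mixture models, neural networks and other models with non-identifiable parameters. The posterior of such a model does not become Gaussian as the sample size $n$ grows. It concentrates near an analytic set, and its width can differ by powers of $n$ from one part of that set to another [1].

The Metropolis algorithm [2] must cover all these parts with one step size. The standard guide to that choice is due to Roberts, Gelman and Gilks [3]. For a product of $D$ copies of a fixed smooth density, the best step size has order $D^{-1/2}$ and the corresponding acceptance rate is $0.234$.

This result has been extended to less smooth densities [4] and to blocks of variables [5]; see [6] for a recent treatment of general proposals. Smaller optimal rates are known for discontinuous densities [7], for certain rough densities [8], and for products with a few narrow factors [9]. The value $0.234$ is known to be an upper bound when the limiting acceptance curve is a mixture of the classical curves [10, 11]. In fixed dimension, Beskos et al. [12] analyzed targets that concentrate on a smooth ridge. Nagata and Mototake [13] studied singular targets through zeta functions, for one-coordinate updates with a large step size, and pointed out the need for an optimal design theory without the regularity condition.

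The purpose of this paper is to give such a theory in the product setting of [3], with an arbitrary analytic singularity in each factor. The dimension and the sample size grow together. This matters because a region of small posterior probability is occupied by some component once $D$ is large, and a single component in a narrow region can reject the whole candidate.

We prove that there are finitely many phases, and that the singularities of $f$ determine the scaling in each. We then prove that $0.234$ is optimal exactly in the phases of index $2$, and is too high in all the others. The concavity argument of [11] requires a mixture of classical curves, which is not available here. Our argument uses only the self-similarity of the limit, so it also applies to product targets that are not analytic (Lemma 3).

## 2 Background

### Metropolis algorithm

Let $P$ be a probability density on $\mathbb R^{dD}$. From the state $X$, the algorithm draws a candidate $X'\sim\mathcal N(X,\sigma^2I)$ and accepts it with probability $u(X,X')=\min\{1,P(X')/P(X)\}$. For $X\sim P$, the average acceptance rate and the expected squared jump distance are
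$$U(\sigma)=\mathbb E\,u(X,X'),\qquad J(\sigma)=\mathbb E\big[|X'-X|^2u(X,X')\big].$$
We call a step size optimal if it maximizes $J$ over all $\sigma>0$.

### Parameter design of Metropolis algorithm

In the classical limit, $U$ becomes $2\Phi(-x)$, where $x$ is proportional to $\sigma$ and $\Phi$ is the standard normal distribution function. The function $x^2\Phi(-x)$ has a unique maximizer $x_*=1.190\ldots$ on $(0,\infty)$, and
$$U_*=2\Phi(-x_*)=0.2338\ldots.$$
Let $\mu(dt)=2\,dt/(\pi(1+t^2))$, a probability measure on $(0,\infty)$. Craig's formula [14] gives
$$2\Phi(-x)=\int e^{-x^2(1+t^2)/2}\,\mu(dt)\qquad(x\ge0).\tag{1}$$

## 3 Main Analysis: derivation of optimal step size and acceptance rate

### Problem Setting

The target is
$$P(w^{(1)},\dots,w^{(D)})=\prod_{i=1}^Dp(w^{(i)}),\qquad p(w)=\frac1Z e^{-nf(w)}\varphi(w),\quad w\in\mathbb R^d.$$
We fix $d$, $f$ and $\varphi$, and assume the following.

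**(A1)** The function $f\ge0$ is real analytic near a closed cube $Q$ and is not identically zero on $Q$. It has a zero in a compact set $W\subset\operatorname{int}Q$, which is defined by finitely many analytic inequalities.

**(A2)** The prior density is $\varphi=\varphi_0^2\,1_W$, where $\varphi_0$ is analytic near $Q$ and vanishes on $\partial W$. In particular, $\sqrt\varphi$ is Lipschitz.

**(A3)** The zeta functions $\int f^z\varphi\,dw$ and $\int_Qf^z\,dw$ have the same largest pole $-\lambda$.

Condition (A2) excludes the boundary effect studied in [7]. Condition (A3) holds if $\varphi$ is positive at a point where the local threshold of $f$ is smallest on $Q$. If $m$ is the order of the pole of the first zeta function, then [1]
$$Z\sim c\,n^{-\lambda}(\log n)^{m-1},\qquad\int_Qe^{-nf}dw=n^{-\lambda+o(1)},\qquad0<\lambda\le d/2.\tag{2}$$
Throughout, $c$ and $C$ denote positive constants, and $\asymp$ means equality up to such constants.

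We resolve the singularities of $f$, $|\nabla f|^2$, $\varphi_0$ and the functions defining $W$ simultaneously [1, 15]. This covers $W$, up to a null set, by finitely many charts $u\in[0,1]^d$ in which
$$f\asymp u^{\mathbf k},\qquad|\nabla f|\asymp u^{\mathbf l},\qquad\varphi\,dw\asymp u^{\mathbf h}\prod_i\frac{du_i}{u_i}.$$
The exponents are nonnegative integer vectors, and $h_i\ge1$. Omitting the charts with $\mathbf k=0$, define
$$\Omega(s)=\min_{\text{charts}}\ \min_{v\in[0,\infty)^d,\ \mathbf k\cdot v\ge1}\big\{\mathbf h\cdot v+2(\mathbf l\cdot v+s-1)_+\big\}-\lambda.\tag{3}$$
This is a minimum of finitely many linear programs. Hence $\Omega$ is continuous and has finitely many linear pieces, with rational slopes in $[0,2]$.

The substitution $u_i=n^{-v_i}$ and Laplace's principle give, for $\sigma=n^{-s+o(1)}$,
$$K(n,\sigma):=\int_{f\le1/n}\min\{1,n^2\sigma^2|\nabla f|^2\}\,\varphi\,dw=n^{-\lambda-\Omega(s)+o(1)}.\tag{4}$$
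Thus $\Omega$ does not depend on the resolution.

### Main Theorems

**Theorem 1.** *Assume (A1)–(A3). For every $\gamma>0$ outside a finite set, the equation $\Omega(s)=\gamma$ has a unique solution $s>0$, and $\Omega$ has a rational slope $\alpha\in(0,2]$ at $s$. There are an integer $\kappa$ and a function $\psi$ with*
$$0<\psi(0)\le\psi(t)\le(1+t^2)\psi(0)$$
*for which the following holds. Let $n\to\infty$ and $\log D/\log n\to\gamma$, and put*
$$\sigma_n=n^{-s}\left(\frac{n^\gamma}{D(\log n)^\kappa}\right)^{1/\alpha}.$$

1. *For every $\ell>0$,*
$$U(\ell\sigma_n)\to U_\infty(\ell):=\int e^{-\ell^\alpha\psi(t)}\mu(dt),\qquad\frac{J(\ell\sigma_n)}{dD\sigma_n^2}\to\ell^2U_\infty(\ell).\tag{5}$$
2. *Optimal step sizes $\hat\sigma_n$ exist. For any choice of them, $\hat\sigma_n\asymp\sigma_n$, and every limit point of $\hat\sigma_n/\sigma_n$ maximizes $\ell^2U_\infty(\ell)$.*

**Theorem 2.** *In the setting of Theorem 1:*

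1. *If $\alpha=2$, then $U_\infty(\ell)=2\Phi(-c\ell)$ and $U(\hat\sigma_n)\to U_*$.*
2. *If $\alpha<2$, then*
$$\limsup U(\hat\sigma_n)<U_*\qquad\text{and}\qquad\limsup U(\hat\sigma_n)\le e^{-2/\alpha}.$$
*Step sizes $\sigma_n'$ with $U(\sigma_n')=U_*$ satisfy $\liminf J(\hat\sigma_n)/J(\sigma_n')\ge4^{1/\alpha}U_*$.*
3. *If $\gamma>1-2\lambda/d$, then $\alpha=2$.*

We derive the theorems from three lemmas. The first expresses $U$ through the Hellinger transform of one component, a standard device for product experiments [16]. Let $q_\sigma$ be the density of $\mathcal N(0,\sigma^2I_d)$. With the convention $0^z=0$, define
$$\omega_\sigma(t)=\frac12\iint q_\sigma(w'-w)\big|p(w)^{(1+it)/2}-p(w')^{(1+it)/2}\big|^2dw\,dw',$$
$$E_\sigma(r)=\iint q_\sigma(w'-w)\big(e^{-r}p(w)-e^rp(w')\big)_+dw\,dw'\qquad(r>0).$$

**Lemma 1.** *For any density $p$ on $\mathbb R^d$:*

1. *$U(\sigma)=\int(1-\omega_\sigma(t))^D\mu(dt)$, and $1-\omega_\sigma$ is a positive definite function of $t\in\mathbb R$.*
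2. *$\omega_\sigma(t)\in[0,1]$ is nondecreasing in $\sigma$, and $\omega_\sigma(t)/\sigma^2$ is nonincreasing in $\sigma$.*
3. *$\omega_\sigma(t)=(1+t^2)\int_0^\infty E_\sigma(r)\cos(tr)\,dr$, and $\omega_\sigma(0)\le\omega_\sigma(t)\le(1+t^2)\omega_\sigma(0)$.*
4. *$E_\sigma$ is convex, $e^rE_\sigma(r)$ is nonincreasing, and for $0<\theta<1$,*
$$E_\sigma(r_1+r_2)\le e^{-r_2}E_{\theta\sigma}(r_1)+e^{r_1}E_{(1-\theta)\sigma}(r_2).\tag{6}$$

**Proof of Lemma 1.** Write $p=p(w)$, $p'=p(w')$ and $j=\frac12\log(p/p')$. Expanding the square gives $1-\omega_\sigma(t)=\iint q_\sigma\sqrt{pp'}\,e^{itj}$. This is real, even and positive definite, and it is multiplicative over independent components. Part 1 follows by applying
$$\min(p,p')=\sqrt{pp'}\,e^{-|j|}=\sqrt{pp'}\int\cos(tj)\,\mu(dt)$$
to the product density.

By Plancherel's theorem, $1-\omega_\sigma(t)$ is the mean of $e^{-\sigma^2|\xi|^2/2}$ under the probability density $|\widehat{p^{(1+it)/2}}(\xi)|^2$. This gives part 2.

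By symmetry, $\omega_\sigma(t)$ and $E_\sigma(r)$ are the integrals, with respect to $q_\sigma\,p\,dw\,dw'$ on $\{p>p'\}$, of
$$2e^{-j}(\cosh j-\cos tj)\qquad\text{and}\qquad2e^{-j}\sinh\big((j-r)_+\big).$$
At $j=\infty$ these are read as $1$ and $e^{-r}$. Part 3 follows from
$$(1+t^2)\int_0^j\sinh(j-r)\cos(tr)\,dr=\cosh j-\cos tj.$$
The same representation gives the first two claims of part 4.

Finally, put $p''=p(w+\theta(w'-w))$. Then
$$e^{-r_1-r_2}p-e^{r_1+r_2}p'=e^{-r_2}(e^{-r_1}p-e^{r_1}p'')+e^{r_1}(e^{-r_2}p''-e^{r_2}p').$$
Taking positive parts and integrating gives (6). This is the chaining argument used for group privacy [17]. $\square$

The second lemma contains the geometry.

**Lemma 2.** *Assume (A1)–(A3). There is a finite set $S$ such that the following holds on each component $I$ of $(0,\infty)\setminus S$. The function $\Omega(s)=\beta+\alpha s$ is linear on $I$. There is an integer $\kappa$ such that, whenever $n\to\infty$ and $\log(1/\sigma)/\log n\to s\in I$,*
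$$\frac{\omega_\sigma(t)}{n^{-\beta}\sigma^\alpha(\log n)^\kappa}\to\psi_s(t)\qquad\text{for all }t.\tag{7}$$
*The limit depends only on $s$ and $t$, and $\psi_s(0)>0$. Moreover, $0\le\Omega(s)\le2(s-\lambda/d)_+$ for all $s>0$.*

**Proof of Lemma 2.** Write $\sigma=n^{-s}$. All estimates are locally uniform in $s$.

*Step 1: a lower bound.* By (2),
$$1-\omega_\sigma(0)\le C\sigma^{-d}\Big(\int\sqrt p\Big)^2\le\sigma^{-d}n^{-\lambda+o(1)}.$$
Together with Lemma 1(2), this gives, for every $s'<\lambda/d$ and large $n$,
$$\omega_\sigma(0)\ge\tfrac12\min\{1,\sigma^2n^{2s'}\}.\tag{8}$$
In particular, terms of size $\sigma^2n^{o(1)}$ are negligible compared with $\omega_\sigma(0)$.

*Step 2: removing the variation of the prior.* In this proof, put $j=n(f(w')-f(w))/2$. Define
$$\tilde\omega(t)=\frac1Z\iint_{Q^2,\ j\ge0}q_\sigma(w'-w)\,\varphi(w)e^{-nf(w)}\big|1-e^{-(1+it)j}\big|^2dw\,dw'.$$
Pairs outside $Q^2$ contribute $O(\sigma^2)$ to $\omega_\sigma(t)$, and the set $\{j=0\}$ is null. The function $\varphi^{(1+it)/2}$ is Lipschitz. Replace its value at $w'$ by its value at $w$ on $\{j\ge0\}$. The triangle inequality in $L^2$ gives
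$$\big|\omega_\sigma(t)^{1/2}-\tilde\omega(t)^{1/2}\big|^2\le C_t\,\sigma^2Z^{-1}\int_Qe^{-nf}=\sigma^2n^{o(1)}.$$
By Step 1, it suffices to study $\tilde\omega$.

*Step 3: existence of the limit.* Let $\nu_{n,\sigma}$ be the image of the measure
$$\sigma^{-d}\min(1,j^2)\,\varphi(w)1_{\{j\ge0\}}\,dw\,dw'\quad\text{on }Q^2$$
under the map
$$(w,w')\mapsto(x,y,z)=\Big(nf(w),\ \frac j{1+j},\ \frac{|w'-w|}\sigma\Big).$$
Let $M(x,y,z;n,\sigma)$ be its distribution function, and put $N(n,\sigma)=M(1,1,1;n,\sigma)$. We have $N>0$, because $\nabla f\ne0$ almost everywhere.

The function $M$ is a parameter integral of a globally subanalytic function. By Appendix A, outside a finite set of $s$ that does not depend on $(x,y,z)$, it has an expansion in terms of the form
$$n^{-\beta_i}\sigma^{\alpha_i}P_i(\log n,\log\sigma),$$
where the $P_i$ are polynomials. Enlarge the finite set by the points at which the leading term of $N$ changes. Add also the points at which the top homogeneous part of its polynomial vanishes at $(1,-s)$. Call the result $S$. On each remaining interval $I$,
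$$N\sim c(s)\,n^{-\beta'}\sigma^\alpha(\log n)^{\kappa'},\qquad c(s)>0.\tag{9}$$

For $x,z\ge1$, the definition gives $M(x,1,z;n,\sigma)\le x^2z^dN(n/x,z\sigma)$. Hence
$$M(x,1,z;n,\sigma)\le C(xz)^CN(n,\sigma).\tag{10}$$
For $x,z\le n^\delta$ with $\delta$ small, this follows from (9). Otherwise it follows, with a larger $C$, because the total mass of $\nu_{n,\sigma}$ is at most $C\sigma^{-d}\le n^CN$.

Fix $(x,y,z)$. By (10), every term in the expansion of $M$ satisfies $\beta_i+\alpha_is\ge\beta'+\alpha s$ on a dense subset of $I$, and hence on $I$. Since $I$ is open, the inequality is strict unless $(\beta_i,\alpha_i)=(\beta',\alpha)$. In that case $\deg P_i\le\kappa'$, again by (10). Thus $M/N$ converges to a limit that depends only on $(x,y,z)$ and $s$. It follows that $\nu_{n,\sigma}/N$ converges vaguely on $[0,\infty)\times[0,1]\times[0,\infty)$.

Now
$$Z\tilde\omega(t)=(2\pi)^{-d/2}\int e^{-x-z^2/2}\,\frac{|1-e^{-(1+it)j}|^2}{\min(1,j^2)}\,d\nu_{n,\sigma}.$$
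The fraction extends continuously to $y\in[0,1]$, and it is bounded away from zero when $t=0$. The bound (10) controls the tails in $x$ and $z$. Therefore $Z\tilde\omega(t)/N$ converges, with a positive limit for $t=0$. This proves (7) with $\beta=\beta'-\lambda$ and $\kappa=\kappa'-m+1$.

*Step 4: identification of the exponent.* Let $\Delta(w,r)$ be the oscillation of $f$ on the ball $B(w,r)$. Since $f$ is analytic and nonconstant, there is $k_0$ with $\sum_{1\le|i|\le k_0}|\partial^if|\ge c$ on $Q$.

Let $w\in W$ and let $r$ be small. The Taylor polynomial of degree $k_0$ of $y\mapsto f(w+ry)-f(w)$ has norm at least $cr^{k_0}$. The remainder is $O(r^{k_0+1})$ in $C^2(\{|y|\le6\})$. By the equivalence of norms on polynomials, $(f(w+ry)-f(w))/\Delta(w,r)$ is uniformly bounded in that space. Consequently:

- (a) $r|\nabla f(w)|+\Delta(w,6r)\le C\Delta(w,r)$.
- (b) Each of the inequalities $|f(w')-f(w)|\ge c\Delta(w,r)$ and $r|\nabla f(w')|\ge c\Delta(w,r)$ holds on a fraction at least $c$ of $B(w,r)$.

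Put
$$e(w)=\min\{1,n^2\Delta(w,\sigma)^2\},\qquad L=\int_{f\le1/n}e\,\varphi\,dw,\qquad R=\sigma^2\operatorname{vol}\{w\in Q:f\le2/n\}.$$
By (b), $L$ is comparable to the integral defining $N$ with the restriction $j\ge0$ removed. On $\{j<0\}$, exchange $w$ and $w'$ and use $\varphi(w)\le2\varphi(w')+C\sigma^2$. With (a), this gives
$$cN\le L\le C(N+R),\qquad K(n,\sigma)\le CL.$$

For $w\in W$ with $f(w)\le1/n$, let $r(w)$ be the largest $r\le\sigma$ with $n\Delta(w,r)\le1$. Vitali's lemma gives disjoint balls $B_i=B(w_i,r(w_i))$ whose fivefold enlargements cover these points. On $W\cap5B_i$ we have $e\le Ce(w_i)$ by (a), and $\varphi\le2\inf_{B_i}\varphi+C\sigma^2$. On $B_i$ we have $f\le2/n$. By (b), $n^2\sigma^2|\nabla f|^2\ge c\,e(w_i)$ on a fixed fraction of $B_i$. Summing over $i$ yields
$$L\le C\big(K(n/2,\sigma)+R\big).$$

By (2) and (8), $R=o(N)$. Hence $cK(n,\sigma)\le N\le CK(n/2,\sigma)$, and (4) gives $\Omega(s)=\beta+\alpha s$ on $I$. The bounds on $\Omega$ follow from $\omega_\sigma(0)\le1$, from (8), and from continuity. $\square$

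The third lemma makes no assumption on the densities beyond the form of the limit.

**Lemma 3.** *Let $p_n$ be any densities on $\mathbb R^d$, and let $D\to\infty$. Suppose that, for some $\sigma_n>0$ and $\alpha\in(0,2]$,*
$$D\,\omega_{\ell\sigma_n}(t)\to\ell^\alpha\psi(t)\quad\text{for all }\ell>0\text{ and all }t,\qquad0<\psi(0)<\infty.$$
*Define $U_\infty$ as in (5). If $\alpha=2$, then $U_\infty(\ell)=2\Phi(-c\ell)$. If $\alpha<2$, then every maximizer $\hat\ell$ of $\ell^2U_\infty(\ell)$ satisfies $U_\infty(\hat\ell)\le e^{-2/\alpha}$ and $U_\infty(\hat\ell)<U_*$.*

**Proof of Lemma 3.** A maximizer exists because $\psi\ge\psi(0)>0$. After rescaling $\sigma_n$, we may assume that $\hat\ell=1$. Put $H=e^{-\psi}$ and $F=\int H\,d\mu$. Maximality means that
$$\tau^{2/\alpha}\int H^\tau d\mu\le F\qquad(\tau>0).\tag{11}$$
For $\tau>1$, Jensen's inequality gives $\tau^{2/\alpha}F^{\tau-1}\le1$. Letting $\tau\downarrow1$, we obtain $F\le e^{-2/\alpha}$. Since $e^{-16/11}=0.2335\ldots<U_*$, the lemma holds for $\alpha\le11/8$. From now on, let
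$$11/8<\alpha\le2,\qquad a=\alpha-1,\qquad\epsilon=2-\alpha.$$

*Step 1: the limit of $E_\sigma$.* The measures $DE_{\ell\sigma_n}(r)\,dr$ on $[0,\infty)$ have convergent cosine transforms by Lemma 1(3). They are tight because $e^rE_\sigma(r)$ is nonincreasing. Hence they converge weakly. Their densities are convex and nonincreasing, so they also converge pointwise on $(0,\infty)$.

The limit measure therefore has the form $\ell^\alpha(g_0\delta_0+g(r)\,dr)$ with $g_0\ge0$, and
$$\chi(t):=\frac{\psi(t)}{1+t^2}=g_0+\int_0^\infty g(r)\cos(tr)\,dr.\tag{12}$$
The function $g$ is nonnegative, convex and integrable, and $g'\le-g$ almost everywhere. By (6),
$$g(r_1+r_2)\le e^{-r_2}\theta^\alpha g(r_1)+e^{r_1}(1-\theta)^\alpha g(r_2).$$

*Step 2: subadditivity.* For $A,B\ge0$, with $0^{-1/a}=\infty$,
$$\inf_{0<\theta<1}\{A\theta^\alpha+B(1-\theta)^\alpha\}=(A^{-1/a}+B^{-1/a})^{-a}.\tag{13}$$
Hence
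$$g(r_1+r_2)^{-1/a}\ge e^{r_2/a}g(r_1)^{-1/a}+e^{-r_1/a}g(r_2)^{-1/a}.$$
Average this with the inequality obtained by exchanging $r_1$ and $r_2$. Since $\cosh\ge1$, the function $g^{-1/a}$ is superadditive. Applying (13) again, with $\theta=r_1/(r_1+r_2)$, shows that $\eta(r)=r^\alpha g(r)$ is subadditive.

Put $Y(r)=\int_0^r\eta$. As in [18], averaging over the ways of splitting $r$ gives $r\eta(r)\le2Y(r)$.

Let $\rho\ge0$ be $C^1$ on $[0,R]$, and suppose that $v=r^{-\alpha}\rho$ is nonincreasing on $(0,R]$. Then $Yv\to0$ at $0$, and integration by parts gives
$$\begin{aligned}\int_0^Rg\,(\epsilon\rho+r\rho')\,dr&=\int_0^R\eta\,(2v+rv')\,dr\\&=2Y(R)v(R)+\int_0^R(2Y-r\eta)(-v')\,dr\ \ge\ Rg(R)\rho(R).\end{aligned}\tag{14}$$
The choice $\rho=1$ gives
$$Rg(R)\le\epsilon\int_0^Rg\qquad(R>0).\tag{15}$$
If $\alpha=2$, then (15) forces $g=0$. Thus $\psi=g_0(1+t^2)$, and (1) proves the claim for $\alpha=2$. Assume now that $\alpha<2$.

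*Step 3: an integral inequality for $\psi$.* Put
$$\rho(r)=\int_0^\infty H(t)\cos(tr)\,dt.$$
Appendix B deduces from (11), (12) and (15) that $H$ decays exponentially and that $r^{-\alpha}\rho$ is nonincreasing on $(0,a]$. Also $\rho\ge0$, since $H$ is a limit of positive definite functions. So (14) holds with $R=a$.

On the rest of the half-line we use $-g'\ge g$:
$$\int_a^\infty g\,(\epsilon\rho+r\rho')\,dr=-ag(a)\rho(a)+\int_a^\infty(-rg'-ag)\rho\,dr\ge-ag(a)\rho(a).$$
Adding the two inequalities and using (12), we obtain
$$\int_0^\infty(t\chi'+\epsilon\chi)H\,dt=\epsilon g_0\rho(0)+\int_0^\infty g\,(\epsilon\rho+r\rho')\,dr\ge0.\tag{16}$$

*Step 4: comparison with the classical curve.* Substitute $\chi=\psi/(1+t^2)$ in (16), and integrate the term containing $\psi'H=-H'$ by parts. The result is
$$\alpha\int\psi H\,d\mu\le\int\Big(\frac{2(1+\psi)}{1+t^2}-1\Big)H\,d\mu.$$
Differentiating (11) at $\tau=1$ shows that the left side equals $2F$.

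Put $\psi_*(t)=x_*^2(1+t^2)/2$. The elementary inequality $(1+\psi-\psi_*)e^{-\psi}\le e^{-\psi_*}$ now gives
$$(3-x_*^2)F\le\int\frac{2e^{-\psi_*}}{1+t^2}\,d\mu.\tag{17}$$
For $\alpha=2$ and $\psi=\psi_*$, the integral in (16) vanishes and every step is an equality. Hence the right side of (17) equals $(3-x_*^2)U_*$, and $F\le U_*$.

If $\psi\ne\psi_*$, the elementary inequality is strict on an open set. If $\psi=\psi_*$, then $\chi$ is a positive constant and (16) is strict, because $\epsilon>0$. In both cases $F<U_*$. $\square$

We now prove the theorems.

**Proof of Theorem 1.** Let $\gamma>0$ lie outside $\Omega(S)$. The function $\Omega$ is continuous and nondecreasing, vanishes near $0$, and tends to infinity. So $\Omega(s)=\gamma$ for some $s$ in an interval $I$ of Lemma 2. The slope $\alpha$ on $I$ is positive, since otherwise $\Omega$ would equal $\gamma$ at the left endpoint of $I$. This also shows that $s$ is unique.

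Since $\beta=\gamma-\alpha s$, we have $Dn^{-\beta}\sigma_n^\alpha(\log n)^\kappa=1$ and $\sigma_n=n^{-s+o(1)}$. Lemma 2 gives $D\omega_{\ell\sigma_n}(t)\to\ell^\alpha\psi(t)$ with $\psi=\psi_s$. The bounds on $\psi$ and the first limit in (5) follow from Lemma 1. By monotonicity, the convergence is locally uniform in $\ell$.

The variable $|X'-X|^2/\sigma^2$ is chi-squared with $dD$ degrees of freedom. The Cauchy–Schwarz inequality gives
$$\Big|\frac{J(\sigma)}{dD\sigma^2}-U(\sigma)\Big|\le\Big(\frac{2U(\sigma)}{dD}\Big)^{1/2}.$$
This proves the second limit in (5), also locally uniformly. Since $U\le(1-\omega_\sigma(0))^D$, it also gives
$$\frac{J(\ell\sigma_n)}{dD\sigma_n^2}\le3\ell^2e^{-D\omega_{\ell\sigma_n}(0)/2}.$$

The right side is small for small $\ell$. For $1\le\ell\le n^\delta$ with $\delta$ small, Lemma 2 gives $D\omega_{\ell\sigma_n}(0)\ge c\ell^\alpha$. For $\ell>n^\delta$, accepted moves stay in $W^D$, so
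$$J\le CD\,U\le CD\exp(-cn^{\delta\alpha})=o(D\sigma_n^2).$$
For fixed $n$, the continuous function $J$ tends to zero at both ends of $(0,\infty)$, so it has a maximizer. The three bounds confine $\hat\sigma_n/\sigma_n$ to a compact subset of $(0,\infty)$. Part 2 follows from locally uniform convergence. $\square$

**Proof of Theorem 2.** The maximizers of $\ell^2U_\infty(\ell)$ form a compact set. Part 1 and the two bounds in part 2 therefore follow from Theorem 1 and Lemma 3.

The curve $U_\infty$ decreases strictly from $1$ to $0$. Thus $\sigma_n'/\sigma_n\to\ell_0$, where $U_\infty(\ell_0)=U_*$. Jensen's inequality gives $U_\infty(2^{1/\alpha}\ell_0)\ge U_*^2$. With (5), this proves the last claim of part 2.

Since $f\ge0$ near $W$, we have $|\nabla f|^2\le Cf$ on $W$. For $s>1/2$ and large $n$, the truncation in (4) is therefore inactive, and $\Omega$ has slope $2$. By Lemma 2, $\Omega(1/2)\le1-2\lambda/d$. Hence $\gamma>1-2\lambda/d$ implies $s>1/2$, which proves part 3. $\square$

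### Limitation of the Theorems

First, the components are independent and identically distributed, and they share one isotropic step size. Second, optimality refers to the expected squared jump distance at stationarity. We prove no bound on mixing times. Third, finitely many values of $\gamma$ are excluded. They include the phase boundaries and may include other points. Finally, for $\alpha<2$ we do not claim that the maximizer of $\ell^2U_\infty(\ell)$ is unique, or that the optimal rate depends on $\alpha$ alone.

## 4 Examples

We take $W=[-1,1]^d$, $Q=[-2,2]^d$ and $\varphi\propto\prod_i(1-w_i^2)^2$ on $W$. The functions below are homogeneous, so (A1)–(A3) hold. We compute $\Omega$ directly from (4). All statements exclude the finite set of Theorem 1.

### The two potentials of Nagata and Mototake

Let $f=w_1^{2k_1}w_2^{2k_2}$ with integers $1\le k_1\le k_2$. Then $\lambda=1/(2k_2)$ and $|\nabla f|\asymp f/\min(|w_1|,|w_2|)$. Put $|w_i|=n^{-v_i}$. Shrinking $v$ decreases the quantity to be minimized, so
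$$\Omega(s)=\min_{v\ge0,\ 2k_1v_1+2k_2v_2=1}\Big\{\Big(1-\frac{k_1}{k_2}\Big)v_1+2\big(s-\max(v_1,v_2)\big)_+\Big\}.$$

For $f=w_1^2w_2^2$, this is $2(s-\frac12)_+$. The index is $2$, and the rate $0.234$ is optimal.

For $f=w_1^2w_2^4$,
$$\Omega(s)=\min\Big\{2\big(s-\tfrac14\big)_+,\ \max\big(\tfrac s2,\ 2s-\tfrac34\big)\Big\}.$$
There are three phases.

| Range of $\gamma$ | $\alpha$ | Optimal step size, up to $n^{o(1)}$ | Limiting optimal rate |
|---|---|---|---|
| $0<\gamma<1/6$ | $2$ | $n^{-1/4}D^{-1/2}$ | $0.234$ |
| $1/6<\gamma<1/4$ | $1/2$ | $D^{-2}$ | at most $e^{-4}<0.019$ |
| $\gamma>1/4$ | $2$ | $n^{-3/8}D^{-1/2}$ | $0.234$ |

As the dimension increases, the classical rule holds, then fails, and then holds again.

### Every rational index occurs

Let $d=3$ and
$$f=(w_1^2+w_2^2)^{k_1}|w|^{2k_2},\qquad1\le k_1<2k_2.$$
Put $(w_1^2+w_2^2)^{1/2}=n^{-v_1}$ and $|w|=n^{-v_2}$, where $v_1\ge v_2\ge0$. The volume exponent is $2v_1+v_2$, and $|\nabla f|\asymp n^{v_1}f$. With $s_0=1/(2k_1+2k_2)$, we find $\lambda=3s_0$ and
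$$\Omega(s)=\min_{s_0\le v_1\le1/(2k_1)}\Big\{\Big(2-\frac{k_1}{k_2}\Big)(v_1-s_0)+2(s-v_1)_+\Big\}.$$
Hence
$$\alpha=2-\frac{k_1}{k_2}\qquad\text{for }0<\gamma<\frac1{k_1}-\lambda.$$

This realizes every rational index in $(0,2)$. By Theorem 2, the optimal rate can be arbitrarily small, and tuning to $0.234$ can lose an arbitrarily large factor in $J$.

For $k_1=1$ and $k_2\to\infty$, this range of $\gamma$ approaches $(0,1)$. Theorem 2(3) gives the classical rule for every $f$ when $\gamma\ge1$. Thus $1$ is the smallest threshold that is valid for all singularities.

## 5 Summary and Discussion

We determined the optimal scaling of the Metropolis algorithm for products of analytic singular components, under (A1)–(A3) and for all but finitely many polynomial growth rates of the dimension. The exponent of the optimal step size solves $\Omega(s)=\gamma$. The slope of $\Omega$ at that point decides whether the optimal acceptance rate is $0.234$ or strictly smaller.

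The pole $\lambda$ gives a sufficient condition for the classical rule. The full phase diagram also uses the vanishing orders of $\nabla f$, because regions that contribute almost nothing to $Z$ can control the acceptance rate.

Two problems remain open. One is the behavior at the phase boundaries. The other is the extension to dependent components, such as the hidden units of a single network.

## Appendix A: Expansion of subanalytic integrals

We use two published results. In this appendix, subanalytic means globally subanalytic.

**Integration [19, 20].** The parameter integral of a subanalytic function, integrable for each parameter value, is a finite sum of finite products of subanalytic functions and logarithms of positive subanalytic functions.

**Preparation [21]; see also [20].** Given finitely many subanalytic functions of $(X,\sigma)$, their domain splits into finitely many graphs and cells $\{X\in B,\ b_1(X)<\sigma<b_2(X)\}$. On each cell, each function has the form
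$$A(X)\,|\sigma-b(X)|^q\,V\big(\phi_1(X),\dots,\phi_k(X),\ \phi_+(X)|\sigma-b(X)|^{1/e},\ \phi_-(X)|\sigma-b(X)|^{-1/e}\big).$$
Here $q$ is rational, $e$ is a positive integer, and the functions of $X$ are subanalytic. The argument of $V$ is bounded, and $V$ is analytic and nonzero near the closure of its range.

Apply these results to a parameter integral $M(\vartheta;n,\sigma)$, with $X=(\vartheta,n)$. Finitely many functions of $X$ occur. For fixed $\vartheta$ and large $n$, each is zero or a convergent Puiseux series in $1/n$. Preparation in the variable $n$ shows that their leading exponents belong to a finite set independent of $\vartheta$.

Exclude every $s$ for which, for some $\vartheta$, the power $n^{-s}$ has the order of one of $b_1,b_2,b$, or one of $\phi_\pm n^{\mp s/e}$ has order $1$. Only finitely many $s$ are excluded. Fix $\vartheta$ and a remaining interval $I$. Call a monomial $n^{-\beta}\sigma^\alpha$ *small* if $\beta+\alpha s>0$ on $I$.

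For $\sigma=n^{-s}$ with $s$ in a compact subset of $I$ and $n$ large, the point stays in one cell, determined by $\vartheta$ and $I$. One of $\sigma$ and $|b|$ dominates the other by a power of $n$. Each argument of $V$ is therefore a constant plus a convergent power series in finitely many small monomials. Expanding $V$ and the logarithms gives a convergent expansion
$$M=\sum_in^{-\beta_i}\sigma^{\alpha_i}P_i(\log n,\log\sigma),$$
which is also asymptotic, locally uniformly in $s\in I$. The $P_i$ are nonzero polynomials of bounded degree, and the $(\beta_i,\alpha_i)$ are distinct rational pairs.

These pairs lie in finitely many translates of the semigroup generated by the exponents of those small monomials. By Dickson's lemma, a subset of $\mathbb N^k$ has finitely many minimal elements. Hence, unless the sum is empty, $\min_i(\beta_i+\alpha_is)$ has finitely many linear pieces on $I$.

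## Appendix B: The estimate used in Lemma 3

We keep the notation of Lemma 3, so that $3/8<a<1$ and $\epsilon=1-a$. Write $\psi_0=\psi(0)$. We prove that $H$ decays exponentially and that $r\rho'\le\alpha\rho$ on $(0,a]$.

**A lower bound for $\psi_0$.** Take $\tau=1/\psi_0$ in (11). By (1) and $\psi\le(1+t^2)\psi_0$, the integral is at least $2\Phi(-\sqrt2)>e^{-1.85}$. Since $F\le e^{-2/\alpha}$,
$$\psi_0\ge e^{1-0.925\alpha}.\tag{18}$$

**A lower bound for $\psi(t)$.** Let $G(r)=g_0+\int_0^rg$. By (15), $rg\le\epsilon G$, so $r^{-\epsilon}G(r)$ is nonincreasing. Also,
$$\psi_0-G(a)=\int_a^\infty g\le g(a)\le\epsilon G(a)/a.$$
Therefore $G(r)\ge a\psi_0(r/a)^\epsilon$ for $r\le a$.

Let $R=\pi/(2t)\le a$. Integration by parts gives
$$g_0+\int_0^Rg\cos(tr)\,dr=t\int_0^RG\sin(tr)\,dr\ge G(R)\Big(\frac2\pi\Big)^\epsilon\int_0^{\pi/2}z^\epsilon\sin z\,dz.$$
The last integral is at least $1-0.081a$. Indeed, $z^{1-a}\ge z(1-a\log z)$, and
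$$\int_0^{\pi/2}z\log z\,\sin z\,dz=1+\log\frac\pi2-\operatorname{Si}\Big(\frac\pi2\Big)<0.081.$$

On $[R,\infty)$, the convex function $g$ is a positive mixture of the functions $(j-r)_+$ with $j>R$. With $y=t(j-R)$, and using $\sin y/y\ge-0.22$,
$$\int_R^j(j-r)\cos(tr)\,dr=-\frac{j-R}t\Big(1-\frac{\sin y}y\Big)\ge-1.22\,\frac{j-R}t.$$
Hence
$$\int_R^\infty g\cos(tr)\,dr\ge-1.22\,\frac{g(R)}t\ge-1.22\,\frac2\pi\,\epsilon\,G(R).$$
Together,
$$\chi(t)\ge G(R)(2/\pi)^\epsilon\big[1-0.081a-1.22(1-a)(2/\pi)^a\big].$$
The bracket is concave in $a$. It exceeds $0.325$ at $a=3/8$ and equals $0.919$ at $a=1$. It is therefore at least $0.86a$ on $[3/8,1]$. Since $\psi\ge t^2\chi$,
$$\psi(t)\ge0.86\,\psi_0\,(at)^\alpha\qquad(at\ge\pi/2).\tag{19}$$
In particular, $H$ decays exponentially.

**A trigonometric inequality.** For $\theta\in[1/2,8/11]$ and $z\ge0$,
$$\Xi_\theta(z):=\cos z+\theta z\sin z\ge(1-z^4/24)_+-2(z-2.4)_+.\tag{20}$$
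We check three ranges.

- On $[0,\pi]$, we have $\Xi_\theta\ge\Xi_{1/2}$ and $\Xi_{1/2}''=-\frac z2\sin z\in[-z^2/2,0]$. So $\Xi_{1/2}$ is concave and decreasing, with $1-z^4/24\le\Xi_{1/2}\le1$. The values $\Xi_{1/2}(2.4)>0$ and $\Xi_{1/2}(\pi)=-1$ give (20).
- For $z=\pi+y\in[\pi,4]$, the bound $\Xi_{1/2}(y)\le1$ gives $-\Xi_\theta(z)\le1+2.29y+0.23y^2\le1.48+2y$.
- For $z\ge4$, we have $|\Xi_\theta(z)|\le(1+\theta^2z^2)^{1/2}\le0.77z\le2(z-2.4)$.

**Conclusion.** We have
$$\rho(r)-r\rho'(r)/\alpha=\int_0^\infty\Xi_{1/\alpha}(rt)H(t)\,dt.$$
The right side of (20) is nonincreasing, so for $r\le a$ we may evaluate it at $z=at$. Bound its first term using $H\ge e^{-\psi_0(1+t^2)}$. Bound its second term using (19) and the tangent to $z^\alpha$ at $2.4$. With $B=0.86\cdot2.4^\alpha\psi_0$, this gives
$$a\Big(\rho-\frac{r\rho'}\alpha\Big)\ge a\,e^{-\psi_0}\sqrt{\frac\pi{4\psi_0}}\Big(1-\frac{a^4}{32\psi_0^2}\Big)-\frac{2\cdot2.4^2}{\alpha^2B^2}\,e^{-B}.$$

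Since $B/\psi_0>1$, the ratio of the first term to the second increases with $\psi_0$. It suffices to treat equality in (18). In that case $0.427\le\psi_0\le0.762$, and $B\ge2.1$ because $\log2.4>0.875$.

The first term is then at least $0.473\,a(1-a^4/5.8)$. This increases on $[3/8,1]$ and exceeds $0.176$ at $a=3/8$. The second term is at most
$$\frac{11.52\,e^{-2.1}}{(11/8)^2\,2.1^2}<0.170.$$
Thus $r\rho'<\alpha\rho$ on $(0,a]$. $\square$
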